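\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{note}{Note}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em} \medskip }

\begin{document}

\begin{center}
{\Large \bf The sharp bound for central moments of bounded random variables:
a proof by counting critical points}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Gr\"uss-type covariance bounds call for sharp estimates of central moments.
Egozcue, Fuentes Garc\'ia, Wong and Zitikis showed that, for every real $p\ge 1$,
the largest $p^{\textrm{th}}$ absolute central moment of a random variable with
values in $[0,1]$ is the maximum $K_p$ of $x(1-x)^p+(1-x)x^p$ over $[0,1]$.
They also showed that there is exactly one maximizer $x_p$ in $[0,1/2]$,
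that $x_p\ge 1/(p+1)$, and that $(p+1)K_p\to e^{-1}$ and $(p+1)x_p\to 1$
as $p\to\infty$. We give a short, self-contained proof of this theorem.
Uniqueness comes from a count of critical points, which makes no distinction
between $p\le 3$ and $p>3$. Both limits come from one chain of inequalities,
which requires no estimate of the maximizer beyond $x_p\le 1/2$.
The explicit estimates found along the way in the original proof are no longer
needed, and we recover them separately in a few lines.

\bigskip
\noindent
{\bf Keywords and phrases}:
central moments,
Gr\"uss's inequality,
Edmundson-Madansky bound,
Rolle's theorem,
Descartes' rule of signs.

\section{Introduction}
\label{introduction}

The covariance of two random variables $X$ and $Y$ often has to be estimated
when little more than their ranges is known. For conjugate exponents
$p,q\in(1,\infty)$, H\"older's inequality gives
\[
\big|\mathbf{Cov}[X,Y]\big|\le
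\big(\mathbf{E}\big[|X-\mathbf{E}[X]|^p\big]\big)^{1/p}
\big(\mathbf{E}\big[|Y-\mathbf{E}[Y]|^q\big]\big)^{1/q},
\]
and one is left with bounding the central moments of a bounded random variable.
The choice $p=q=2$ leads to the inequality of Gr\"uss \cite{Gruss}.

Egozcue et al.\ \cite{EFWZ} met the same task when refining Gr\"uss's inequality
by means of dependence coefficients. Their Theorem 6.1 accomplishes it for every
real $p\ge 1$, in terms of
\[
\kappa_p(x)=x(1-x)^p+(1-x)x^p
\quad\textrm{and}\quad
K_p=\max_{0\le x\le 1}\kappa_p(x).
\]
That theorem is the main analytic result of \cite{EFWZ} and is the subject of the
present paper. The same authors devoted the later article \cite{EFWZ-2012} to the
moment bound; our comparisons refer to the text of \cite{EFWZ}. For moments of
integer order, L\'eka \cite{Leka} obtained the bound with constant $K_p$ by an
extreme-point argument, in the setting of $C^*$-algebras.

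The moment bound itself is an instance of the convexity inequality of
Edmundson \cite{Edmundson} and Madansky \cite{Madansky}. The work lies in showing
that $\kappa_p$ has only one maximizer $x_p$ in $[0,1/2]$ and in finding its
asymptotic behaviour. In \cite{EFWZ}, the equation $\kappa_p'(x)=0$ is rewritten as
$R(x)=1$, where
\begin{equation}\label{ratio}
R(x)=\frac{(p+1)x-1}{p-(p+1)x}\,\bigg(\frac{1-x}{x}\bigg)^{p-1}.
\end{equation}
The shape of $R$ is then determined, separately for $p\le 3$ and for $p>3$.
In the second case the turning point of $R$ is computed, and it provides the upper
bound for $x_p$ from which the limit of $(p+1)x_p$ is deduced.

For integer $p$, the same maximization arises in graph theory, as the case of
stars in the inducibility problem for complete bipartite graphs
(Brown and Sidorenko \cite{BS}). The argument closest to ours is that of
Liu et al.\ \cite[Section 6.1]{LPSS}, who prove uniqueness up to symmetry of the
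maximizer of $x^r(1-x)^s+x^s(1-x)^r$ for positive integers $r$ and $s$.
They reduce the derivative to a polynomial with four terms, and then treat
separately the cases in which $1/2$ is and is not the maximizer. For the first
case, see also Liu, Ma and Zhu \cite{LMZ}, who expand this polynomial by the
binomial theorem.

We use the same four-term expression, with a real exponent, and we bound the number
of its zeros by the classical argument behind Descartes' rule of signs
(see, e.g., Jameson \cite{Jameson}). Neither device is new. The simplification
comes from two observations.
\begin{itemize}
\item
There is no need to find the shape of $\kappa_p$, or to decide whether $1/2$ is a
maximizer. If uniqueness failed, then $\kappa_p$ would have five critical points,
whereas it has at most three.
\item
There is no need to locate $x_p$ before passing to the limit. Once the
exponentially small summand of $\kappa_p$ is set aside, as is done in \cite{EFWZ}
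for $K_p$, the inequalities that give the limit of the maximum also force the
limit of the maximizer.
\end{itemize}
Thus the ratio (\ref{ratio}), its derivative, its turning point and the division
into cases at $p=3$ all drop out of the proof.

The paper is arranged as follows. Section \ref{formulation} states the theorem,
and Section \ref{counting} proves it. Section \ref{estimates}, on which the proof
does not rely, recovers the explicit estimates of $x_p$ and $K_p$ that accompany
the theorem in \cite{EFWZ}.

\section{Formulation of the theorem}
\label{formulation}

Throughout, a `maximizer' is a point $x\in[0,1]$ with $\kappa_p(x)=K_p$.

\begin{theorem}[\it Egozcue et al.\ \cite{EFWZ}]\label{main}
Let $p\ge 1$ be real, let $a<A$ be finite, and let $X$ be a random variable with
values in $[a,A]$ and mean $\mu$. Then
\begin{equation}\label{bound}
\mathbf{E}\big[|X-\mu|^p\big]
\le (A-a)^p\,\kappa_p\bigg(\frac{\mu-a}{A-a}\bigg)
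\le (A-a)^pK_p .
\end{equation}
The function $\kappa_p$ has exactly one maximizer $x_p$ in $[0,1/2]$, and
$x_p\in[1/(p+1),1/2]$. Its only maximizer in $[1/2,1]$ is therefore
$1-x_p\in[1/2,p/(p+1)]$. Moreover, as $p\to\infty$,
\begin{equation}\label{limits}
(p+1)K_p\to e^{-1}
\quad\textrm{and}\quad
(p+1)x_p\to 1 .
\end{equation}
\end{theorem}

\begin{note}\rm
Neither inequality in (\ref{bound}) can be improved. If $X$ equals $A$ with
probability $x$ and equals $a$ otherwise, then $(\mu-a)/(A-a)=x$ and
$\mathbf{E}[|X-\mu|^p]=(A-a)^p\kappa_p(x)$. For $x=x_p$, this is $(A-a)^pK_p$.
\end{note}

\section{Counting critical points}
\label{counting}

\begin{proof}[Proof of Theorem \ref{main}]
\textit{The moment bound.}
Put $Z=(X-a)/(A-a)\in[0,1]$ and $m=\mathbf{E}[Z]$.
Since $Z-m=Z(1-m)+(1-Z)(-m)$, the convexity of $|\cdot|^p$ gives
\[
|Z-m|^p\le Z(1-m)^p+(1-Z)m^p .
\]
Taking expectations and multiplying by $(A-a)^p$, we obtain (\ref{bound}).

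\medskip
\noindent\textit{The maximizer.}
The substitution $t=x/(1-x)$ maps $(0,1)$ bijectively onto $(0,\infty)$, and
\begin{equation}\label{derivative}
\kappa_p'(x)=(1-x)^p g(t),
\quad\textrm{where}\quad
g(t)=1-pt+pt^{p-1}-t^p .
\end{equation}
The function $g$ has at most three positive zeros. For $p=1$ this is clear, as
$g(t)=2-2t$. For $p>1$ it follows from Rolle's theorem, because
\[
g''(t)=p(p-1)\,t^{p-3}(p-2-t)
\]
has at most one positive zero. Hence $\kappa_p$ has at most three critical points
in $(0,1)$.

The function $\kappa_p$ is continuous, is positive on $(0,1)$, and vanishes at $0$
and $1$. So maximizers exist, and each is a critical point in $(0,1)$.
If there were three of them, Rolle's theorem would supply two more critical points
between them, making five. There are thus at most two maximizers, and since
$\kappa_p(x)=\kappa_p(1-x)$, exactly one maximizer $x_p$ lies in $[0,1/2]$.
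If $0<x<1/(p+1)$, then $t<1/p\le p$, and so $g(t)=(1-pt)+(p-t)t^{p-1}>0$.
Therefore $x_p\ge 1/(p+1)$.

\medskip
\noindent\textit{The limits.}
Let $\varphi(y)=ye^{-y}$. This function increases strictly on $[0,1]$ to the value
$e^{-1}$ and decreases strictly on $[1,\infty)$. From $K_p\ge\kappa_p(1/p)$,
$1-x_p\le e^{-x_p}$ and $x_p\le 1/2$, we get
\begin{equation}\label{chain}
\bigg(1-\frac1p\bigg)^{p}\le pK_p\le \varphi(px_p)+\frac{p}{2^{p}}
\le e^{-1}+\frac{p}{2^{p}} .
\end{equation}
Both ends of (\ref{chain}) tend to $e^{-1}$. Hence $pK_p\to e^{-1}$ and
$\varphi(px_p)\to\varphi(1)$. The latter forces $px_p\to 1$, because $\varphi$ is
strictly monotone on each side of $1$. Multiplying by $(p+1)/p$ gives
(\ref{limits}).
\end{proof}

\section{Estimating the maximizer and the maximum}
\label{estimates}

The proof in \cite{EFWZ} also produces estimates for each fixed $p$, which are
collected in Note 6.3 of that paper. They can be had without the ratio
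(\ref{ratio}): to locate $x_p$, it is enough to compare $t^{p-1}$ with $t^2$ in
formula (\ref{derivative}). Part (iii) below is proved essentially as in
\cite{EFWZ}.

\begin{proposition}[\it Egozcue et al.\ \cite{EFWZ}]\label{explicit}
Let $p\ge 1$ be real.
\begin{enumerate}
\item[(i)]
If $p\le 3$, then $x_p=1/2$ and $K_p=2^{-p}$.
\item[(ii)]
If $p>3$, then $x_p<x_p^*$, where
\[
x_p^*=\frac12\bigg(1-\sqrt{\frac{p-3}{p+1}}\,\bigg)
=\frac{2}{p+1}\bigg(1+\sqrt{\frac{p-3}{p+1}}\,\bigg)^{-1}
\]
is the smaller root of the equation $(p+1)x(1-x)=1$.
\item[(iii)]
With $M_p=p^p/(p+1)^{p+1}$, we have $M_p\le K_p\le M_p+2^{-p-1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $0<x<1/2$, so that $0<t<1$. Since $x(1-x)=t/(1+t)^2$ and
$1-pt+(p-t)t^2=(1-t)\big((1+t)^2-(p+1)t\big)$, we have
\begin{equation}\label{identity}
g(t)=(1-t)(1+t)^2\big(1-(p+1)x(1-x)\big)+(p-t)\big(t^{p-1}-t^2\big).
\end{equation}
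If $p\le 3$, then the first summand in (\ref{identity}) is positive and the second
is non-negative. So $\kappa_p$ increases strictly on $[0,1/2]$, which gives (i).
If $p>3$ and $x_p^*\le x<1/2$, then the first summand is non-positive and the
second is negative. So $\kappa_p'<0$ on $[x_p^*,1/2)$, and the interval
$[x_p^*,1/2]$ contains no maximizer, which gives (ii).

Finally, on $[0,1/2]$ the summand $x(1-x)^p$ of $\kappa_p$ has maximum $M_p$,
attained at $1/(p+1)$. The other summand, $x(1-x)\,x^{p-1}$, lies between $0$ and
$\frac14\cdot 2^{1-p}=2^{-p-1}$. This gives (iii).
\end{proof}

\end{document}
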